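# Learning General Halfspaces with Massart Noise Requires Storing the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Kane, Kontonis, Tzamos and Zarifis showed that halfspaces with Massart noise can be learned under the Gaussian distribution from $d^{O(\log(1/\epsilon))}$ samples, and that Statistical Query algorithms cannot do better. Empirical risk minimization needs only polynomially many samples, but it keeps all of them. We prove that this much memory is necessary. For every constant $\delta>0$, any one-pass learner that uses $d^{o(\log(1/\epsilon))}$ samples must use:

- $(d^2/\epsilon)^{1-\delta}$ bits of memory, for general halfspaces and any constant noise rate $\eta\in(0,1/2)$;
- $(d^2/\epsilon^2)^{1-\delta}$ bits of memory, for $\eta=1/2$, even for homogeneous halfspaces.

Both bounds are tight up to $\delta$. With $q$ passes and $S$ bits, we show that $qS\ge(d/\epsilon)^{1-\delta}$ in both settings. The results are unconditional, allow unlimited computation, and hold for $\epsilon$ between $\exp(-d^{\Omega(1)})$ and a small constant.

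## 1 Introduction

### 1.1 Background

A halfspace is a function $f(x)=\mathrm{sign}(v\cdot x-t)$ on $\mathbb R^d$. It is *homogeneous* if $t=0$. Its *bias* is the Gaussian measure of its smaller side.

**Definition 1.1 (Learning with Massart Noise).** An example is a pair $(x,y)$ with $x\sim\mathcal N(0,I)$. The label $y$ is $f(x)$, flipped with an unknown probability $\eta(x)\le\eta$. With probability at least $2/3$, the learner must output a hypothesis of error at most $\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the error of $f$.

**Definition 1.2 (Streaming Algorithm).** An algorithm with $q$ passes and $S$ bits reads a sequence of examples $q$ times, in the same order. Between examples it keeps a state in $\{0,1\}^S$. Its updates and its output are arbitrary measurable functions, which may depend on the time step and on a free random seed.

### 1.2 Motivation for this Work

The work of [DKKTZ22] determined the Statistical Query (SQ) complexity of this problem. For constant $\eta<1/2$ and bias $\gamma$, the dependence on the dimension is $d^{\Theta(\log(1/\gamma))}$. For $\eta=1/2$ it is $d^{\Theta(\log(1/\epsilon))}$, already for homogeneous halfspaces.

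These lower bounds do not constrain algorithms that inspect individual examples, such as stochastic gradient descent with small batches. Some such algorithms do much better. Empirical risk minimization (ERM) needs only $\tilde O(d/\epsilon)$ samples in the first setting and $O(d/\epsilon^2)$ in the second [MN06].

**Question 1.3.** *Can the sample bounds of [DKKTZ22] be improved without storing as much data as ERM?*

**Prior Work on Memory.** Memory–sample tradeoffs were developed for parities and related problems in [SVW16, Raz17, GRT18], and for a constant number of passes in [LTWY23]. For parities with noise rate $1/2-\epsilon$, the memory bound $\Omega(n^2/\epsilon)$ of [GKLR21] was recently improved to $\Omega(n^2/\epsilon^2)$ [A]; see also [B].

The Massart instances are of a different type: they hide a direction in Gaussian space. For such problems, [DH24] bound the product of samples, passes and memory when the signal-to-noise ratio is small as a function of $d$. The closest result to ours is [C]. It proves a one-pass memory bound of $\Omega(d^2/N^{2/r})$ with $N$ samples, for instances that match $2r-1$ moments and satisfy a smoothing condition. That bound never exceeds $d^2$, while ERM stores $1/\epsilon$ or $1/\epsilon^2$ times more.

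### 1.3 Our Results

For one pass, the answer to Question 1.3 is essentially negative. Below, $\delta\in(0,1)$ is arbitrary and $c>0$ depends only on $\delta$ and $\eta$.

**Theorem 1.4 (Constant-Bounded Massart Noise).** *Let $\eta\in(0,1/2)$ and $e^{-d^c}\le\gamma\le c$. Any one-pass algorithm that learns halfspaces of bias in $[\gamma,2\gamma]$ to excess error $\epsilon=\gamma/4$ uses at least $(d^2/\gamma)^{1-\delta}$ bits or at least $d^{c\log(1/\gamma)}$ samples.*

**Theorem 1.5 (General Massart Noise).** *Let $\eta=1/2$ and $e^{-d^c}\le\epsilon\le c$. Any one-pass algorithm that learns homogeneous halfspaces to excess error $\epsilon$ uses at least $(d^2/\epsilon^2)^{1-\delta}$ bits or at least $d^{c\log(1/\epsilon)}$ samples.*

ERM runs in one pass with $\tilde O(d^2/\epsilon)$ and $\tilde O(d^2/\epsilon^2)$ bits respectively (Proposition 6.2). So the memory at which the sample complexity drops to polynomial is the size of an optimal sample, up to the exponent $\delta$. For example, let $\epsilon=d^{-10}$ and $\eta=0.01$. Learning from polynomially many samples then takes $d^{12\pm o(1)}$ bits, although the answer can be written in $O(d\log d)$ bits.

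**Theorem 1.6 (Many Passes).** *In the setting of either theorem above, any learner with $q$ passes and $S$ bits has $qS\ge(d/\epsilon)^{1-\delta}$ or uses at least $d^{c\log(1/\epsilon)}$ samples.*

This covers training any finite-precision model for many epochs in a fixed order. We do not know whether Theorem 1.6 is tight, and we do not optimize $c$.

### 1.4 Brief Overview of Techniques

Our instances follow [DKS17, DKKTZ22]. The labels depend on a hidden direction $v$ but are uncorrelated with all mean-zero polynomials of low degree. We use one more feature: each example carries very little information about $v$. For constant $\eta$ the signal is *rare*, and for $\eta=1/2$ it is *faint*.

**Remembered Examples.** As in [Raz17, GRT18], we stop the process when a likelihood ratio becomes large, and we take a union bound over memory states. We replace their progress function by an entropy inequality. It charges the log-likelihood ratio of the memory to a set of *remembered* examples, namely those that correlate with the posterior of $v$.

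**The Cost of Remembering.** A bound on the posterior density does not make remembering expensive enough. If the posterior has a nonzero mean, examples can correlate with it cheaply. We show that its low-degree moments are nearly Gaussian, and deduce that each remembered example costs almost $d$ bits. Constant-bounded noise forces a jump in the label probability at the hyperplane. We handle the jump with the sharp Hausdorff–Young inequality.

**The Value of Remembering.** The algorithm might try to remember only the most informative examples. A hybrid argument shows that it cannot identify them. It must therefore remember nearly $d/\epsilon$ examples in the first setting and nearly $d/\epsilon^2$ in the second.

### 1.5 Organization

Section 2 defines a testing problem, and Section 3 proves the Gaussian estimate that we need. Sections 4 and 5 give the testing lower bounds. Section 6 applies them to Massart halfspaces.

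## 2 Preliminaries

Logarithms are natural, $g$ is a standard normal variable, and $\mathcal G=\mathcal N(0,I/d)$. The prior $\pi$ is $\mathcal G$ conditioned on $1\le\|v\|\le1+d^{-1/3}$. For large $d$ we have $\pi\le3\mathcal G$.

**Definition 2.1 (Hidden-Direction Problem).** Under the null law $P$, a sample is $Z=(x,\omega)$, where $x\sim\mathcal N(0,I)$ and $\omega$ is independent of $x$. The law $P_v$ has density $1+u_v$ with respect to $P$, where
$$u_v(Z)=\chi(\omega)\,a(v\cdot x).$$
For a constant $b\ge2$, we require $\mathbf E\chi=0$, $|\chi|\le b$, $|a|\le1$ and $1/b\le1+u_v\le b$. We also require $\mathbf E[a(g)g^r]=0$ for $0\le r\le k$.

For $\kappa\in(0,1]$, the signal is *$\kappa$-rare* if $\mathbf E\,|a(g\sqrt{1+d^{-1/4}})|\le\kappa$, and *$\kappa$-faint* if $a^2\le\kappa$ everywhere.

For a stream $Z_1,\dots,Z_m$, write $u_i=u_v(Z_i)$ and $L_i=1+u_i$. Under $\mathbb P$ we draw $v\sim\pi$ and then i.i.d. samples from $P_v$. Let $\mathbb P_0=\pi\times P^m$. The *advantage* of a test is the absolute difference of its acceptance probabilities under $\mathbb P$ and $\mathbb P_0$. By fixing the seed, we may assume that tests are deterministic.

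**Parameters.** Fix $\delta\in(0,1/2]$, and put $\theta=\delta/20$ and $c_0=\theta^5/40000$. Through Section 5 we assume that $k$ and $d$ are large in terms of $\delta$ and $b$, that $k\le d^{c_0}$, and that
$$m:=\lfloor d^{c_0k}\rfloor\ \ge\ D:=d/\kappa .$$
Let $n_1$ be the largest even integer at most $\theta k/20$, and $n$ the largest even integer at most $\theta n_1/10$. Let $j$ be the least even integer with $D^{\theta^2j}\ge m$. Set
$$\tau_1=d^{-\theta n_1/2},\qquad\tau=d^{-\theta n/2},\qquad\Lambda=d^{1-6\theta}.$$
Since $n\ge\theta^2k/400$, we have
$$2\le j\le k,\qquad m^{1/\theta^2}\le D^j\le m^{2/\theta^2},\qquad\tau_1\le d^{-5n}\le\tau\le m^{-50/\theta^2}.\tag{1}$$
A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $m^{O(k)}e^{-d^\theta}$. Such a quantity is smaller than $d^{-Ck}$ for every fixed $C$.

**Fact 2.2.** We use three standard results; see [Ver18] for the first two.

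(a) The Gram matrix of $r$ independent vectors from $\mathcal G$ is within $\rho\le1$ of $I$ in operator norm, except with probability $2\cdot9^re^{-\Omega(\rho^2d)}$.

(b) A standard Gaussian vector is within distance $s$ of any given set of measure at least $1/2$, except with probability $e^{-s^2/2}$.

(c) [Bec75] Let $p\ge2$, $1/p+1/p'=1$ and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. Then $\|\hat f\|_p\le(p'^{1/p'}/p^{1/p})^{d/2}\|f\|_{p'}$.

A probability density $f$ satisfies $\|f\|_{p'}^p\le\|f\|_\infty$. So (c) shows that its characteristic function $\psi$ obeys
$$\textstyle\int|\psi|^p\le(2\pi)^d(e/p)^{d/2}\|f\|_\infty.\tag{2}$$

The memory bound enters our proofs only through the next lemma.

**Lemma 2.3.** *Consider at most $4^{S'}$ sequences of at most $m$ events. Suppose each event has probability at most $3be^{-\Lambda}$ given the outcomes of the earlier events in its sequence. Except with negligible probability, at most $8S'/\Lambda$ events occur in every sequence.*

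*Proof.* Let $K'=\lfloor8S'/\Lambda\rfloor+1$. The failure probability is at most $4^{S'}(3bme^{-\Lambda})^{K'}\le e^{2S'-\Lambda K'/2}\le e^{-\Lambda/4}$. ∎

**Lemma 2.4.** *Let the signal be $\kappa$-rare and let $|A|\le k$. Under $\mathbb P_0$, we have $\int\prod_{i\in A}|u_i|\,d\pi\le6(b\kappa)^{|A|}$ except with negligible probability.*

*Proof.* Given the samples, the vector $(v\cdot x_i)_{i\in A}$ with $v\sim\mathcal G$ is Gaussian. By Fact 2.2(a), its covariance is within $d^{-1/4}$ of $I$ except with negligible probability. Its density is then at most twice that of $\mathcal N(0,(1+d^{-1/4})I)$. Now use $\pi\le3\mathcal G$. ∎

## 3 Few Examples Correlate with a Spread Posterior

The main result of this section needs no smoothness of $a$.

**Proposition 3.1.** *Let $\mu\le\exp(d^{1-3\theta})\,\mathcal G$ be a probability measure on $\{\|v\|\le2\}$. Let $r\in[10/\theta,\theta k/20]$ be even and let $1\le\alpha\le d/2$. Suppose that $\|v\cdot h\|_{L^r(\mu)}\le d^{-2\theta}/\sqrt\alpha$ for every unit vector $h$. Then $F(x)=\int a(v\cdot x)\,d\mu$ satisfies*
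$$\Pr_{x\sim\mathcal N(0,I)}\big[|F(x)|>d^{-\theta r/2}\big]\le3e^{-\alpha}.$$

We first show that moment matching survives a small change of the Gaussian.

**Lemma 3.2.** *If $(g_1,g_2)\sim\mathcal N(\nu,I+\Delta)$ with $\|\nu\|,\|\Delta\|\le\rho\le1/10$, then $|\mathbf E[a(g_1)a(g_2)]|=O((10\rho)^k)$.*

*Proof.* For complex $|\zeta|\le1/(10\rho)$, let $p_\zeta$ be given by the formula for the Gaussian density with mean $\zeta\nu$ and covariance $I+\zeta\Delta$. Then $|p_\zeta(z)|=O(e^{-\|z\|^2/4})$. Hence $H(\zeta)=\int a(z_1)a(z_2)p_\zeta(z)\,dz$ is holomorphic and $O(1)$.

The $s$-th derivative of $p_\zeta$ at $\zeta=0$ is $p_0$ times a polynomial of degree at most $2s$. For $s\le k$, each of its monomials has degree at most $k$ in one of the two variables. So $H$ vanishes to order at least $k$ at $0$, and the Schwarz lemma bounds $H(1)$. ∎

*Proof of Proposition 3.1.* Put $\rho=d^{-\theta}$. Let $Q_0$ be the density of a sum of $r+1$ independent uniform variables on $[-\rho/(2r^2),\rho/(2r^2)]$. Let $Q=\delta_0-(\delta_0-Q_0)^{*r}$, where $\delta_0$ is the point mass at $0$. Then $Q$ is an even function supported on $[-\rho,\rho]$, and
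$$\Big|1-\int Q(z)e^{i\xi z}dz\Big|\le(\rho|\xi|)^r,\qquad\|Q^{(s)}\|_1\le2^r(2r^2/\rho)^s\le d^{1.2\theta r}\quad(s\le r).$$
Define $\tilde F$ in the same way as $F$, with $a*Q$ in place of $a$.

*Step 1: the smooth part.* We have
$$\nabla^s\tilde F(x)=\iint v^{\otimes s}Q^{(s)}(z)\,a(v\cdot x-z)\,dz\,d\mu .$$
Let $v,v'\sim\mu$ be independent. By Fact 2.2(a) and the density bound, their Gram matrix is within $\rho$ of $I$ except with probability $e^{-\sqrt d}$. Expanding the square and applying Lemma 3.2 gives
$$\mathbf E_x\|\nabla^s\tilde F\|_F^2\le4^rd^{2.4\theta r}\big(O((20\rho)^k)+e^{-\sqrt d}\big)\le d^{-8r}.$$
So the set of $x_0$ with $\|\nabla^s\tilde F(x_0)\|_F\le d^{-3r}$ for all $0\le s<r$ has measure at least $1/2$. By Fact 2.2(b), except with probability $e^{-\alpha}$, we can write $x=x_0+h$ with $x_0$ in this set and $\|h\|\le2\sqrt\alpha$. Taylor's theorem and the moment hypothesis then give
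$$|\tilde F(x)|\le rd^{-3r}(2\sqrt d)^r+d^{1.2\theta r}(2d^{-2\theta})^r\le\tfrac12d^{-\theta r/2}.$$

*Step 2: the rough part.* Suppose that $G=\{F-\tilde F>\frac12d^{-\theta r/2}\}$ has measure at least $e^{-\alpha}$. Draw $x$ conditioned on $G$, and let $\psi$ be its characteristic function. Its density is at most $e^{d/2}(2\pi)^{-d/2}$.

Draw $v\sim\mu$ independently, and let $\varphi$ be the characteristic function of $v\cdot x$. Take $p=d/(r+2)$. By Jensen's inequality and (2),
$$|\varphi(\xi)|^p\le e^{d/2}\int|\psi(\xi v)|^p\,d\mathcal G\le e^{d/2}\Big(\frac d{2\pi\xi^2}\Big)^{d/2}\int|\psi|^p\le\Big(\frac{e^3d}{p\,\xi^2}\Big)^{d/2}.$$
Thus $|\varphi(\xi)|\le\min\{1,(r/|\xi|)^{r+2}\}$. By Fourier inversion, $v\cdot x$ has a density $f$ with $\|f-f*Q\|_\infty\le r(\rho r)^r$.

The event $|v\cdot x|>d$ requires $\|x\|>d/2$, so it has probability at most $e^{-d}$. Therefore
$$\mathbf E[F-\tilde F\mid G]=\int a\,(f-f*Q)\le4dr(\rho r)^r+2^{r+1}e^{-d}<\tfrac12d^{-\theta r/2}.$$
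This contradicts the definition of $G$. The same argument applies to $\tilde F-F$. A union bound over the three events finishes the proof. ∎

**Corollary 3.3.** *Let $|W(v)|\le e^\lambda$, where $d^\theta\le\lambda\le\Lambda$. Except with probability $\exp(-d^{1-5\theta}/\lambda)$ over $Z\sim P$,*
$$\Big|\int W\,u_v(Z)\,d\pi\Big|\le b\tau_1\int|W|\,d\pi+2be^{-\lambda}.$$

*Proof.* Treat the positive and negative parts of $W$ separately. A part of mass at most $e^{-\lambda}$ contributes at most $be^{-\lambda}$. Otherwise it normalizes to a measure $\mu\le e^{3\lambda}\mathcal G$, and
$$\|v\cdot h\|_{L^{n_1}(\mu)}\le\|v\cdot h\|_{L^\lambda(\mu)}\le e^3\sqrt{\lambda/d}.$$
Apply Proposition 3.1 with $r=n_1$ and $\alpha=d^{1-4\theta}/(e^6\lambda)$. ∎

## 4 The Lower Bound for One Pass

**Theorem 4.1.** *Suppose the signal is $\kappa$-rare or $\kappa$-faint. Every one-pass test with $m$ samples and at most $(d^2/\kappa)^{1-\delta}$ bits has advantage at most $2/m$.*

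Set $\ell=d^{1-7\theta}$ and $K=8(dD)^{1-\delta}/\Lambda$. Then
$$1\le K\le D,\qquad D^{2\theta}K\kappa\le d^{1-14\theta}.\tag{3}$$

### 4.1 The Stopped Process

Let $Y_0,\dots,Y_m$ be the states of the test. For $s\le t$, let $w_{s,t}$ be the probability under $P_v$ of moving from state $Y_s$ at time $s$ to state $Y_t$ at time $t$, divided by the same probability under $P$. Let $T$ be the first $t$ such that $w_{s,t}>e^\ell$ for some $s$, with $T=\infty$ if there is none.

Put $L_i^*=L_i$ for $i\le T$ and $L_i^*=1$ for $i>T$. Let $\mathbb P_i$ be the law with density $L_1^*\cdots L_i^*$ with respect to $\mathbb P_0$. Under $\mathbb P^*:=\mathbb P_m$, the samples come from $P_v$ through time $T$ and from $P$ afterwards.

**Lemma 4.2 (Hybrid Argument).** *Let $A\subseteq[m]$ with $|A|\le k$. Let $f\in[-1,1]$ be a function of $Z_A$ and of the states at at most $k+3$ fixed times. Let $\phi\in[-1,1]$ be a function of $v$ and $Z_A$. Then*
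$$\Big|\mathbf E_{\mathbb P^*}\Big[\frac{f\phi}{\prod_{l\in A}L_l^*}\Big]-\mathbf E_{\mathbb P_0}[f\phi]\Big|\le b^{|A|+1}\tau_1\sum_{i=0}^{m-1}\mathbf E_{\mathbb P_i}|f|+\mathrm{negl}.$$

*Proof.* Let $\Gamma$ consist of the given times, the time $0$, and the times $l-1$ and $l$ for $l\in A$. Put $M_i=\prod_{l\le i,\,l\notin A}L_l^*$. The difference on the left telescopes to
$$\sum_{i\notin A}\mathbf E_{\mathbb P_0}\big[f\phi\,M_{i-1}\mathbf 1\{i\le T\}\,u_i\big].$$

Fix $i\notin A$. Let $\mathcal F$ record $Z_A$, the state $Y_{i-1}$, and the states at the times in $\Gamma$ before $i$. Define
$$W(v)=\mathbf E_{\mathbb P_0}\big[M_{i-1}\mathbf 1\{i\le T\}\mid v,\mathcal F\big].$$
Given $\mathcal F$, the segments of the stream between consecutive recorded states are independent. When $i\le T$, each segment has $w\le e^\ell$. Hence $0\le W\le e^{(3k+5)\ell}\le e^\Lambda$.

The function $f$ is determined by $\mathcal F$ and $Z_{\ge i}$. So the $i$-th term equals $\mathbf E_{\mathbb P_0}[f\int W\phi\,u_i\,d\pi]$.

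Since $Z_i$ is independent of $\mathcal F$, Corollary 3.3 applies with $\lambda=\Lambda$. It bounds the inner integral by $b\tau_1\int W\,d\pi+\mathrm{negl}$, outside an event of conditional probability $e^{-d^\theta}$. That event contributes negligibly, because the integral is always at most $b\int W\,d\pi$ and $\mathbf E_{\mathbb P_0}W\le1$. Finally,
$$\mathbf E_{\mathbb P_0}[|f|W]\le\mathbf E_{\mathbb P_0}[|f|M_{i-1}]\le b^{|A|}\,\mathbf E_{\mathbb P_{i-1}}|f|.\qquad∎$$

We will show that $\mathbb P[T\le m]\le1/m$. Suppose not. Then there are $s<t$ for which the event
$$\mathcal E=\{T=t,\text{ and }s\text{ is the largest index with }w_{s,t}>e^\ell\}$$
has probability at least $m^{-3}$. Fix these $s$ and $t$. Let $\mathbb Q$ be the law of $(v,Z_{\le t})$ given $\mathcal E$. Both $\mathbb Q$ and the probability of $\mathcal E$ are the same under $\mathbb P$ and $\mathbb P^*$.

### 4.2 Few Examples Are Remembered

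For $s<i\le t$, let $C_i=(Y_s,Y_{i-1},Y_t)$, and let $\mu_i$ be the law of $v$ given $C_i$ under $\mathbb Q$. A value of $C_i$ is *spread* if it has positive $\mathbb Q$-probability and
$$\mu_i\le\exp(d^{1-3\theta})\,\mathcal G,\qquad\|v\cdot h\|_{L^n(\mu_i)}\le d^{\theta-1/2}\ \text{ for all unit }h.$$

**Lemma 4.3.** *For $s+2\le i\le t$, we have $\mathbb Q[C_i\text{ is not spread}]\le2/m$.*

*Proof.* On $\mathcal E$, each of $w_{0,s}$, $w_{s,i-1}$ and $w_{i-1,t}$ is at most $e^\ell$. So for every value $\sigma$,
$$\mathbb Q(C_i=\sigma,dv)\le m^3e^{3\ell}\,\mathbb P_0[C_i=\sigma]\,\pi(dv).$$
The values with $\mathbb Q[C_i=\sigma]<\mathbb P_0[C_i=\sigma]/m$ have total $\mathbb Q$-probability at most $1/m$. All other values satisfy the density condition.

Next, let $h=h(C_i)$ be a unit vector maximizing $\int(v\cdot h)^nd\mu_i$. Expand $(v\cdot h)^n$ into $d^n$ products of a monomial in $h$ and a monomial in $v$. Applying Lemma 4.2 to each product with $A=\emptyset$ gives
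$$\mathbf E_{\mathbb P^*}(v\cdot h)^n\le3(n/d)^{n/2}+(2d)^n(bm\tau_1+\mathrm{negl})\le4(n/d)^{n/2}.$$
By Markov's inequality, the moment condition fails with $\mathbb Q$-probability at most $4m^3n^{n/2}d^{-\theta n}\le1/m$. ∎

Define the set of *remembered* examples by
$$R=\Big\{i\in(s,t]:\ C_i\text{ is spread and }\int u_v(Z_i)\,d\mu_i(v)>b\tau\Big\}.$$
It is a function of the stream alone.

**Lemma 4.4.** *Under each of $\mathbb P_0,\dots,\mathbb P_m$, we have $|R|\le K$ except with negligible probability.*

*Proof.* Fix two states $y,y'$, and run the test on $Z_{s+1},Z_{s+2},\dots$ starting from $y$. Mark $i$ if it meets the definition of $R$ with $C_i$ replaced by $(y,\text{current state},y')$.

Apply Proposition 3.1 with $r=n$ and $\alpha=\Lambda$. Given the past, $Z_i$ has density at most $b$ with respect to $P$, so $i$ is marked with probability at most $3be^{-\Lambda}$. Now apply Lemma 2.3 to all pairs $(y,y')$. One of them is $(Y_s,Y_t)$. ∎

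### 4.3 The Entropy Inequality

**Lemma 4.5.** $\ \mathbf E_{\mathbb Q}\log w_{s,t}\le\mathbf E_{\mathbb Q}\sum_{i\in R}u_i+3\log(bm)+1$.

*Proof.* We work under $\mathbb Q$. Write $\mathrm{KL}(X\mid Y\,\|\,\nu)$ for the expected divergence from $\nu$ of the law of $X$ given $Y$. Write $w_{s,t}=p_v/p_0$ for the two transition probabilities.

Condition on $(Y_s,Y_t)$. Compare the law of $Y_i$ with the law obtained by running the test from $Y_s$ on null samples. Their divergence is $0$ at $i=s$ and $\log(1/p_0)$ at $i=t$. By data processing and the chain rule, step $i$ increases it by at most $\mathrm{KL}(Z_i\mid C_i\,\|\,P)$ on average. Hence
$$\mathbf E\log(1/p_0)\le\sum_i\mathrm{KL}(Z_i\mid C_i\,\|\,P).\tag{4}$$

By convexity and the chain rule,
$$\sum_i\mathrm{KL}(Z_i\mid C_i,v\,\|\,P_v)\le\mathrm{KL}(Z_{(s,t]}\mid Y_s,Y_t,v\,\|\,P_v^{t-s})\le\mathbf E\log(1/p_v)+3\log m.\tag{5}$$
For the last step, observe that under $\mathbb P$ the same conditional law is $P_v^{t-s}$ conditioned on an event of probability $p_v$. Also, $\mathbb Q$ has divergence at most $3\log m$ from $\mathbb P$.

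The summands of (4) and (5) differ by
$$\mathrm{KL}(Z_i\mid C_i\,\|\,P)-\mathrm{KL}(Z_i\mid C_i,v\,\|\,P_v)=\mathbf E\log L_i-I(v;Z_i\mid C_i).\tag{6}$$
The mutual information is the expected divergence from $\mu_i$ of the law of $v$ given $(C_i,Z_i)$. That divergence is always nonnegative. When $C_i$ is spread and $i\notin R$, the Donsker–Varadhan inequality bounds it below by
$$\mathbf E[\log L_i\mid C_i,Z_i]-\log\int L_i\,d\mu_i\ \ge\ \mathbf E[\log L_i\mid C_i,Z_i]-b\tau.$$
Since $\log L_i\le\min\{u_i,\log b\}$, the quantity (6) is at most
$$b\tau+\mathbf E[\mathbf 1\{i\in R\}u_i]+\mathbb Q[C_i\text{ is not spread}]\log b.$$
Sum over $i$ and combine with (4) and (5). By Lemma 4.3 the probabilities sum to at most $3$, and $mb\tau\le1$. ∎

### 4.4 Remembered Examples Carry Little Information

**Lemma 4.6.** $\ \mathbf E_{\mathbb Q}\sum_{i\in R}u_i\le\ell/2$.

*Proof.* Let $e_j$ be the $j$-th elementary symmetric polynomial, and let $\|\cdot\|_j$ be the norm of $L^j(\mathbb P^*)$. For any function $X$ of $(v,Z_{\le t})$, Hölder's inequality gives
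$$\mathbf E_{\mathbb Q}X\le m^{3/j}\|X\|_j\le D^\theta\|X\|_j.\tag{7}$$

Put $\bar u_i=|u_i|$ if the signal is rare, and $\bar u_i=u_i$ if it is faint. Let
$$\xi_i=\mathbf 1\{i\in R\}\,\bar u_i/L_i^*,\qquad X=\sum_i\xi_i.$$
For each set $A$ of size $j$, apply Lemma 4.2 with $f=\mathbf 1\{A\subseteq R\}$ and $\phi=\prod_{i\in A}(\bar u_i/b)$. Summing over $A$, and using Lemma 4.4 and (1), we get
$$\Big|\mathbf E_{\mathbb P^*}e_j(\xi)-\mathbf E_{\mathbb P_0}\sum_{A\subseteq R,\,|A|=j}\int\prod_{i\in A}\bar u_i\,d\pi\Big|\le b^{2j+1}m\tau_1K^j+\mathrm{negl}\le\tfrac12D^{-j}.\tag{8}$$

*Rare signal.* Lemma 2.4 and (8) give $\mathbf E_{\mathbb P^*}e_j(\xi)\le(3bK\kappa)^j$. Since $0\le\xi_i\le b^2$, summing over ordered tuples of distinct indices shows that $j!\,e_j(\xi)\ge(X-jb^2)_+^j$. So $\|(X-jb^2)_+\|_j\le3jbK\kappa$. By (7) and (3),
$$\mathbf E_{\mathbb Q}\sum_{i\in R}u_i\le b\,\mathbf E_{\mathbb Q}X\le jb^3+3jb^2D^\theta K\kappa\le\ell/2.$$

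*Faint signal.* By Corollary 3.3, each integral in (8) has absolute value at most $b^j\tau_1+\mathrm{negl}$, except with negligible probability. Hence $|\mathbf E_{\mathbb P^*}e_j(\xi)|\le D^{-j}$.

Let $p_r=\sum_i\xi_i^r$. Newton's identities express $j!\,e_j$ as a signed sum over the permutations of $[j]$, with a factor $p_r$ for each cycle of length $r$. At most $j^r$ permutations move exactly $r$ points, and $|p_r|\le p_2^{r/2}$ for $r\ge2$. Therefore
$$X^j\le j!\,e_j(\xi)+\sum_{r=2}^j|X|^{j-r}(j\sqrt{p_2})^r.$$
Since $p_2\le b^4\kappa|R|$, we have $\|j\sqrt{p_2}\|_j\le2jb^2\sqrt{K\kappa}$.

Take expectations and apply Hölder's inequality. If $\|X\|_j>4jb^2\sqrt{K\kappa}$, then the sum contributes at most $\|X\|_j^j/2$. This forces $\|X\|_j\le2j/D$, a contradiction. So $\|X\|_j\le4jb^2\sqrt{K\kappa}$.

On $\mathcal E$, each $i\in R$ has $u_i=\xi_i+u_i^2/L_i\le\xi_i+b^3\kappa$. By (7) and (3),
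$$\mathbf E_{\mathbb Q}\sum_{i\in R}u_i\le4jb^2D^\theta\sqrt{K\kappa}+2b^3K\kappa\le\ell/2.\qquad∎$$

*Proof of Theorem 4.1.* On $\mathcal E$ we have $\log w_{s,t}>\ell$. Lemmas 4.5 and 4.6 then give $\ell\le\ell/2+3\log(bm)+1$, which is false. Hence $\mathbb P[T\le m]\le1/m$, and $\mathbb P$ is within total variation distance $1/m$ of $\mathbb P^*$. By Lemma 4.2 with $A=\emptyset$ and $\phi=1$, the acceptance probabilities under $\mathbb P^*$ and $\mathbb P_0$ differ by at most $1/m$. ∎

## 5 The Lower Bound for Many Passes

**Theorem 5.1.** *Suppose the signal is $\kappa$-rare. Every test with $m$ samples, $q$ passes and $S$ bits, where $qS\le(d/\kappa)^{1-\delta}$, has advantage at most $1/10$.*

Lemma 4.2 is no longer available, since a state can now depend on later samples. We expand the likelihood ratio along chains of remembered examples instead.

*Proof.* All expectations are under $\mathbb P_0$. Set $B=m^{3/\theta}$, and redefine $K=8D^{1-\delta}/\Lambda$.

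*Step 1: truncated likelihoods.* Let $\Sigma$ list the states at the ends of the $q$ passes. We use the standard device of guessing $\Sigma$. For each possible value $\sigma$, run all passes in parallel from the starting states that $\sigma$ prescribes. Let $Y_i^\sigma$ be the tuple of states after $i$ samples. Then $\Sigma=\sigma$ exactly when $Y_m^\sigma=\sigma$.

Define $V_0^\sigma=W_0^\sigma=1$ and
$$V_i^\sigma=\mathbf E[W_{i-1}^\sigma L_i\mid v,Y_i^\sigma],\qquad W_i^\sigma=V_i^\sigma\,\mathbf 1\{V_i^\sigma\le B\}.$$
By induction, $V_i^\sigma$ is at most the likelihood ratio of $Y_i^\sigma$. We drop the superscript when $\sigma=\Sigma$.

Call a bounded function $\psi$ of $(v,\Sigma,Y_t,Z_{>t})$ *admissible at $t$*. It is then admissible at all earlier times. Summing over $\sigma$ and conditioning on $(v,Y_t^\sigma,Z_{>t})$ shows that $\mathbf E[V_t\psi]=\mathbf E[W_{t-1}L_t\psi]$. Iterating gives
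$$\mathbf E[V_t\psi]=\mathbf E\psi+\sum_{i\le t}\mathbf E[W_{i-1}u_i\psi]-\sum_{i<t}\mathbf E[(V_i-W_i)\psi].\tag{9}$$

*Step 2: the expansion.* Fix $t$ and a function $\phi(v,\Sigma,Y_t)\in[0,1]$. We claim that
$$\Big|\sum_{i\le t}\mathbf E[W_{i-1}u_i\phi]\Big|\le2D^{-12\theta}(\mathbf E\phi)^\theta+3m^{-3}.\tag{10}$$

For $A\subseteq[t]$, put $\phi_A=\phi\prod_{l\in A}|u_l|$, and set $\min\emptyset=t+1$. If $|A|<j$ and $i<\min A$, call $A\cup\{i\}$ a *child* of $A$ when
$$\Big|\int W_{i-1}u_i\phi_A\,d\pi\Big|>\sqrt\tau.$$
Substitute fixed values for $(\Sigma,Y_t)$ in this condition. Given $Z_A$ and $Z_{<i}$, it then holds with probability at most $e^{-\Lambda}$, by Corollary 3.3 with $\lambda=d^\theta$. By Lemma 2.3, every $A$ has at most $K$ children, except with negligible probability.

Let $\mathcal T_r$ be the family of descendants of $\emptyset$ of size $r$. For $1\le r\le j$, define
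$$G_r=\mathbf E\sum_{A\in\mathcal T_r}\phi_A,\qquad H_r=\mathbf E\sum_{A\in\mathcal T_r}W_{\min A-1}\,\phi_A.$$
The function $\mathbf 1\{A\in\mathcal T_r\}\phi_A$ is nonnegative and admissible at $\min A-1$. Apply (9) to it, drop the last sum, and separate children from non-children. This gives
$$H_r\le G_r+H_{r+1}+m\sqrt\tau\,\mathbf E|\mathcal T_r|\quad(r<j).$$
Also $H_j\le BG_j$, and the left side of (10) is at most $H_1+m\sqrt\tau$.

By Hölder's inequality and Lemma 2.4, for $|A|=r$ we have
$$\int\phi_A\,d\pi\le6(b^2\kappa^{1-\theta})^r\Big(\int\phi\,d\pi\Big)^\theta$$
except with negligible probability. Since $K\kappa^{1-\theta}\le8D^{-13\theta}$, Jensen's inequality gives
$$G_r\le D^{-12\theta r}(\mathbf E\phi)^\theta+\mathrm{negl}.$$
By (1), $BG_j\le m^{-3}$, and the terms containing $\sqrt\tau$ sum to at most $m^{-3}$. This proves (10).

*Step 3: conclusion.* Taking $\phi=1$ in (9) and (10) gives $\mathbf EV_t\le2$. So $\phi=\mathbf 1\{V_t>B\}$ has $\mathbf E\phi\le2/B$. For this $\phi$, (9) and (10) give
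$$\mathbf E[V_t-W_t]=\mathbf E[V_t\phi]\le5m^{-3}.$$
Finally, let $\phi$ indicate any event determined by $\Sigma$. Then
$$\mathbf E_{\mathbb P}\phi\ge\mathbf E[V_m\phi]\ge\mathbf E\phi-2D^{-12\theta}-8m^{-2}\ge\mathbf E\phi-1/10.$$
Apply this to acceptance and to rejection. ∎

## 6 Lower Bounds for Learning Massart Halfspaces

### 6.1 The Moment-Matching Construction

The noise function in [DKKTZ22] is obtained by duality. We also need to control its size, so we use an explicit correction by Legendre polynomials, a method from [DKS17]. A similar repair of a Gaussian tail appears in [DIKM26].

**Lemma 6.1.** *Let $t$ be large and $k\le t^2/12$. There is a function $a_t(z)=\mathbf 1\{z\ge t\}-r_t(z)$ with $\mathbf E[a_t(g)g^i]=0$ for $0\le i\le k$. The function $r_t$ is supported on $[-t/4,t/4]$, and*
$$|r_t|\le e^{-t^2/4},\qquad\mathbf E|r_t(g)|\le(k+1)^28^ke^{-t^2/2}.$$

*Proof.* Let $s=t/4$. Let $\mathsf P_i$ be the Legendre polynomials, and put $\nu_i=\mathbf E[\mathsf P_i(g/s)\mathbf 1\{g\ge t\}]$. For $g\ge t$ and $i\le k$,
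$$|\mathsf P_i(g/s)|\le(8g/t)^k\le8^ke^{t(g-t)}.$$
Hence $|\nu_i|\le8^ke^{-t^2/2}$. On $[-s,s]$ define
$$r_t(z)=\sqrt{2\pi}\,e^{z^2/2}\sum_{i\le k}\frac{2i+1}{2s}\,\nu_i\,\mathsf P_i(z/s).$$
By orthogonality, $\mathbf E[r_t(g)\mathsf P_i(g/s)]=\nu_i$, which gives the moment conditions. Both bounds follow from $|\mathsf P_i|\le1$ on $[-1,1]$. The first also uses $\frac1{32}+\frac{\log8}{12}<\frac14$. ∎

Suppose $k=\Omega_\delta(t^2)$ and $v$ is in the support of $\pi$. Lemma 3.2 with covariance $\|v\|^2I$ shows that, for large $d$,
$$|\mathbf E_x\,a_t(v\cdot x)|\le d^{-k/10}\le e^{-10t^2}.\tag{11}$$

### 6.2 Proofs of the Main Theorems

We apply Theorems 4.1 and 5.1 with $\delta/4$ in place of $\delta$. In both constructions $k=\Theta_\delta(\log(1/\epsilon))$. For small enough $c$, the assumptions of Section 2 therefore hold, and $m/2$ exceeds the claimed sample bound.

In both constructions we will show that $\mathrm{OPT}+\epsilon$ under $P_v$ is smaller, by $\Omega(\epsilon)$, than the error of every hypothesis under $P$. A learner with at most $m/2$ samples then yields a test. In its last pass, we keep its final state and count the mistakes of its hypothesis on $O(1/\epsilon^2)\le m/2$ further samples. This test has advantage at least $1/2$ and uses $O(\log(1/\epsilon))$ extra bits.

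*Proof of Theorem 1.4.* Choose $t$ with $\Pr[g\ge t]=\gamma$. Let $k=\lfloor\delta t^2/20\rfloor$ and $\beta=1-\eta$. Under $P$, the label is independent of $x$ and has mean $-\beta$. Under $P_v$, let
$$\mathbf E[y\mid x]=\beta\,(2a_t(v\cdot x)-1).$$
Relative to $\mathrm{sign}(v\cdot x-t)$, the flip probability is $\eta/2-\beta r_t(v\cdot x)$, which lies in $[\eta/4,3\eta/4]$. This halfspace has bias in $[\gamma,2\gamma]$.

This is an instance of Definition 2.1 with $\omega=y$, $a=a_t$, $\chi(y)=2\beta y/(1-\beta y)$ and $b=4/\eta$. Since $t^2=o(d^{1/4})$, Lemma 6.1 gives
$$\mathbf E\,\big|a(g\sqrt{1+d^{-1/4}})\big|\le4(k+1)^28^ke^{-t^2/2}\le\gamma^{1-\delta/2}=:\kappa.$$

Under $P$, every hypothesis has error at least $\eta/2$. Under $P_v$, the constant $-1$ has error at most $\eta/2+\gamma/10$, by (11). The target halfspace improves on it by at least $\beta\gamma\ge\gamma/2$. So $\mathrm{OPT}+\epsilon\le\eta/2-0.15\gamma$.

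By Theorem 4.1, the resulting test needs more than $(d^2/\kappa)^{1-\delta/4}\ge(d^2/\gamma)^{1-3\delta/4}$ bits. The theorem follows. ∎

*Proof of Theorem 1.5.* We use the idea from [DKKTZ22] of erasing all labels outside a band. We work in dimension $d+1$, which affects only constants.

Choose $t$ with $\gamma':=\Pr[g\ge2t]=\epsilon^{\delta/4}$. Let $k=\lfloor t^2/12\rfloor$ and $\beta=20\epsilon/\gamma'\le\epsilon^{1-\delta/2}$. Let $x_0$ be the extra coordinate and $J=\mathbf 1\{1\le x_0\le2\}$. Under $P$, set $\mathbf E[y\mid x_0,x]=-\beta J$. Under $P_v$, set
$$\mathbf E[y\mid x_0,x]=\beta J\,\big(a_t(v\cdot x)+a_{2t}(v\cdot x)-1\big).$$
When $J=1$, this is positive for $v\cdot x\ge2t$, negative for $v\cdot x<t$, and zero in between. So $P_v$ satisfies the Massart condition with $\eta=1/2$ for the homogeneous halfspace $\mathrm{sign}(v\cdot x-tx_0)$.

This is an instance of Definition 2.1 with $\omega=(x_0,y)$, $a=\beta(a_t+a_{2t})/2$, $\chi=2Jy/(1-\beta Jy)$ and $b=3$. The signal is $\beta^2$-faint.

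The constant $-1$ is optimal under $P$. By (11), its error changes by at most $\beta\gamma'\,\mathbf EJ/10$ under $P_v$. The target improves on it by at least $\beta\gamma'\,\mathbf EJ$. Since $\mathbf EJ>0.13$, the optimal error is smaller under $P_v$ by at least $\beta\gamma'/10=2\epsilon$.

By Theorem 4.1, the resulting test needs more than $(d^2/\beta^2)^{1-\delta/4}\ge(d^2/\epsilon^2)^{1-3\delta/4}$ bits. ∎

*Proof of Theorem 1.6.* The first construction is $\gamma^{1-\delta/2}$-rare, and the second is $\beta$-rare. In both cases Theorem 5.1 gives
$$q\,\big(S+O(\log(1/\epsilon))\big)=\Omega\big((d/\epsilon)^{1-3\delta/4}\big).$$
Since $S\ge1$, it follows that $qS\ge(d/\epsilon)^{1-\delta}$. ∎

### 6.3 Tightness of the One-Pass Bounds

**Proposition 6.2.** *Let $N=O_\eta((d/\epsilon)\log(1/\epsilon))$ if $\eta<1/2$, and $N=O(d/\epsilon^2)$ if $\eta=1/2$. Halfspaces can be learned in one pass with $N$ samples and $O(Nd\log(d/\epsilon))$ bits.*

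*Proof.* By [MN06], under any marginal, ERM over a class of VC dimension $d+1$ achieves excess error $\epsilon/2$ with probability $0.9$ from this many Massart samples.

Clip and round each coordinate to $O(\log(d/\epsilon))$ bits. By Gaussian anti-concentration, rounding changes the value of the target with probability at most $1/(100N)$. The stored sample is therefore within total variation distance $0.01$ of a Massart sample on the grid. Run ERM on it, and output the result composed with the rounding map. With probability at least $0.89$, its excess error is at most $\epsilon/2+1/(100N)\le\epsilon$. ∎

## References

- [A] *An Optimal Memory Lower Bound for Learning Parity with Noise.* arXiv:2612.49123.
- [B] *Sample–Memory Tradeoffs for One-Pass Learning with Noisy Labels.* arXiv:2612.50783.
- [C] *Memory-Sample Tradeoffs in High-Dimensional Statistics.* arXiv:2612.42591.
- [Bec75] W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 1975.
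- [DH24] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
- [DIKM26] I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
- [DKKTZ22] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. STOC 2022; arXiv:2108.08767.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [GKLR21] S. Garg, P. Kothari, P. Liu, R. Raz. Memory-sample lower bounds for learning parity with noise. RANDOM 2021.
- [GRT18] S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. STOC 2018.
- [LTWY23] X. Lyu, A. Tal, H. Wu, J. Yang. Tight time-space lower bounds for constant-pass learning. FOCS 2023.
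- [MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- [Raz17] R. Raz. A time-space lower bound for a large class of learning problems. FOCS 2017.
- [SVW16] J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. COLT 2016.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
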